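# The optimal distortion of sheared distributions under linearized optimal transport

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how faithfully the deformed copies of one probability measure on $\mathbb R^n$ can be represented in a Hilbert space. The deformations are the gradients of potentials with Hessian between $mI$ and $MI$, where $0<m<M$. They include all symmetric shears with eigenvalues in $[m,M]$, with no common eigenbasis. We show that linearized optimal transport, with an absolutely continuous template as its reference, distorts the Wasserstein-2 distance on this class by at most $K=(M+m)/(2\sqrt{mM})$. In the worst case over templates, this constant is optimal: in every dimension $n\ge2$ there is a smooth template for which every map of the class into a Hilbert space has distortion at least $K$. If only affine shears are allowed, $K$ remains the optimal worst-case constant for embeddings with any number of references in every dimension $n\geq 2$, and for arbitrary maps as the dimension tends to infinity.

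## 1 Introduction

In many classification tasks each data point is a probability measure, obtained by deforming a template $\mu$. To apply linear methods, one maps these measures into a Hilbert space, and the features should reflect the Wasserstein distance $W_2$ as closely as possible.

Linearized optimal transport (LOT) [14, 20] represents a measure by the optimal map that reaches it from a fixed reference. It is an isometry on the shifts and scalings of a template [2, 15]. Khurana, Kannan, Cloninger and Moosmüller [11] extended this to shears that share an orthonormal eigenbasis, for suitable references. They also considered all shears with eigenvalues in a given interval, and proposed using several references to handle larger families.

We ask how far this program can go. Once the eigenbasis varies, the isometry is lost. How large is the loss, and can more references, or a different feature map, reduce it?

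The known upper bound comes from the stability of optimal maps. Following an argument of Ambrosio reported in [10], it was shown in [13, Theorem 6] and [5, Corollary 1] that LOT expands distances by at most $\sqrt{M/m}$ when one of the two potentials has Hessian between $mI$ and $MI$. On larger sets of measures, bi-Hölder estimates are available [12, 14].

The known lower bounds for arbitrary feature maps concern the whole Wasserstein space. It has no coarse embedding into Hilbert space over $\mathbb R^3$, and no bi-Lipschitz embedding over $\mathbb R^2$; see [4]. The planar result rests on the fact that the earthmover metric does not embed into $L^1$ [16], for which the sharp order of distortion was found recently [8, 9]. These results do not address well-conditioned deformations of one template, and they do not give exact constants. Exact Hilbert distortions are known for some finite-dimensional orbit spaces [6].

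We prove three results, all involving the constant of the Kantorovich inequality,
$$K=K(m,M)=\frac{M+m}{2\sqrt{mM}}.$$

* If both potentials have Hessian between $mI$ and $MI$, the factor $\sqrt{M/m}$ improves to $K$ (Section 3).
* For $n\ge2$ and suitable templates, no number of references improves on $K$, even for affine shears (Section 4).
* For $n\ge2$ and a suitable template, no map into a Hilbert space improves on $K$ for the full class of deformations. For affine shears this holds in the limit of large dimension (Section 5).

In the worst case over templates, LOT with a single reference is therefore an optimal Hilbert space embedding of the full class. The proofs are in the appendices.

## 2 Tools from optimal transport

Let $\mathcal P_2(\mathbb R^n)$ be the set of probability measures with finite second moment, and let $\lambda$ be Lebesgue measure. We write $\|f\|_\sigma^2=\int|f|^2d\sigma$ and
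$$W_2(\nu,\nu')^2=\min_\pi\int|y-y'|^2\,d\pi(y,y'),$$
where $\pi$ ranges over couplings. We use the same formula for finite measures of equal mass. A measure is called *smooth* if it has a compactly supported $C^\infty$ density.

**Theorem 1** (Brenier [7]). *Let $\sigma,\nu\in\mathcal P_2(\mathbb R^n)$ with $\sigma\ll\lambda$. Up to $\sigma$-null sets, exactly one gradient of a convex function pushes $\sigma$ to $\nu$. This map $T_\sigma^\nu$ induces the optimal coupling.*

### 2.1 Linear optimal transport embeddings

The LOT embedding with reference $\sigma\ll\lambda$ is $F_\sigma(\nu)=T_\sigma^\nu\in L^2(\mathbb R^n,\sigma)$. For a set of maps $\mathcal H$, put $\mathcal H\star\mu=\{h_\sharp\mu:h\in\mathcal H\}$. Throughout, $0<m<M$.

**Definition 2.** Let $\mathcal H_{m,M}$ be the set of gradients $\nabla\varphi$, where $\varphi\in C^1(\mathbb R^n)$ and both $\varphi-\frac m2|x|^2$ and $\frac M2|x|^2-\varphi$ are convex. Its affine members form the set of *shears*
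$$\mathcal S_{m,M}=\{x\mapsto Ax+b:\ A=A^\top,\ mI\preceq A\preceq MI,\ b\in\mathbb R^n\}.$$

The class $\mathcal H_{m,M}$ also contains the generalized shears $\mathcal F(P)$ of [11, Definition 5] with coordinate derivatives in $[m,M]$, for all bases $P$ at once. Every $h\in\mathcal H_{m,M}$ is a bi-Lipschitz bijection of $\mathbb R^n$. If $\mu\ll\lambda$, Theorem 1 gives $F_\mu(h_\sharp\mu)=h$.

**Definition 3.** The *distortion* of a map $\Psi$ between metric spaces is the supremum of $d(\Psi(x),\Psi(x'))/d(x,x')$ over $x\ne x'$, divided by the infimum of the same ratio. It is infinite if $\Psi$ is not bi-Lipschitz. We write $c_2(X)$ for the infimal distortion of a map from $X$ into a Hilbert space. Sets of measures carry the metric $W_2$.

## 3 Near-isometry for shears without a common basis

**Theorem 4.** *For all $n\geq1$, $\mu\in\mathcal P_2(\mathbb R^n)$ and $g,h\in\mathcal H_{m,M}$,*
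$$W_2(g_\sharp\mu,h_\sharp\mu)\le\|g-h\|_\mu\le K\,W_2(g_\sharp\mu,h_\sharp\mu).$$
*In particular, if $\mu\ll\lambda$, then $F_\mu$ has distortion at most $K$ on $\mathcal H_{m,M}\star\mu$.*

*Proof.* See Appendix A. ∎

**Remark 1.** With $\kappa=M/m$, we have $K-1=(\sqrt\kappa-1)^2/(2\sqrt\kappa)$. The loss for mild shears is thus of second order in $\kappa-1$, whereas the bound $\sqrt\kappa$ allows a first-order loss. That bound needs only one of the two maps to be regular, while Theorem 4 uses both.

**Example 5.** The mild and severe shears in the experiments of [11] have eigenvalues in $[0.5,1.5]$ and $[0.5,2.5]$. For shears of one template, used as the reference, Theorem 4 gives distortions of at most $1.16$ and $1.35$. The values of $\sqrt\kappa$ are about $1.73$ and $2.24$.

## 4 Embeddings with multiple references

Given references $\sigma_1,\dots,\sigma_N\in\mathcal P_2(\mathbb R^n)$, all absolutely continuous, and weights $w_j>0$, consider the embedding $(F_{\sigma_1},\dots,F_{\sigma_N})$ with distance
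$$\Big(\sum_{j=1}^Nw_j\|T_{\sigma_j}^\nu-T_{\sigma_j}^{\nu'}\|_{\sigma_j}^2\Big)^{1/2}.\tag{1}$$
For $w_j=1$ this is the distance of [11, Section 5], where the separation between classes grows like $\sqrt N$. That lower bound applies equally to measures with the same label. Distortion removes this common scale, and then extra references give no worst-case gain.

**Theorem 6.** *Let $n\ge2$ and $\varepsilon>0$. There is a smooth template $\mu$ on $\mathbb R^n$ such that, for every $N$ and all references and weights, the embedding (1) has distortion at least $K-\varepsilon$ on $\mathcal S_{m,M}\star\mu$.*

*Proof.* See Appendix B. ∎

The references may depend on $\mu$. The proof shows that on a template made of small clusters, a Lipschitz family of transport maps must follow each cluster as it is sheared.

## 5 Arbitrary Hilbert space embeddings

We now allow any feature map, such as a kernel embedding, a sliced transform or a trained network.

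**Theorem 7.** *For every $n\ge2$ there is a smooth template $\mu$ on $\mathbb R^n$ such that, for all $0<m<M$,*
$$c_2(\mathcal H_{m,M}\star\mu)=\frac{M+m}{2\sqrt{mM}}.$$
*This distortion is attained by $F_\mu$.*

**Theorem 8.** *For all $0<m<M$ and $\varepsilon>0$, and all sufficiently large $n$, there is a smooth template $\mu$ on $\mathbb R^n$ with $c_2(\mathcal S_{m,M}\star\mu)\ge K-\varepsilon$.*

*Proof of Theorems 7 and 8.* See Appendix C. ∎

The templates contain long rows of equally spaced clusters. A deformation moves a row one step along itself and a distance $\tau$ sideways. The sideways motion must always be paid for, but the forward motion is nearly free when the moved rows close up into cycles. We show that no Hilbert space embedding can detect this saving at all scales.

These results also settle how much separation a Lipschitz feature map can guarantee, if it is chosen before the labels are known.

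**Corollary 9.** *Let $\mu\in\mathcal P_2(\mathbb R^n)$ with $\mu\ll\lambda$, and put $\Psi=F_\mu/K$, which is $1$-Lipschitz on $\mathcal H_{m,M}\star\mu$. Let $\mathcal H_1,\mathcal H_2\subseteq\mathcal H_{m,M}$ be convex, and suppose that $\mathcal H_1\star\mu$ and $\mathcal H_2\star\mu$ are at $W_2$-distance $\delta>0$. Then a linear functional of norm one separates their images under $\Psi$ by at least $\delta/K$.*

*For the template of Theorem 7, no $1$-Lipschitz map $\Psi$ into a Hilbert space has this property, for all such pairs, with a constant larger than $1/K$.*

*Proof.* The convex set $\mathcal H_1-\mathcal H_2\subseteq L^2(\mathbb R^n,\mu)$ is at distance at least $\delta$ from $0$. Hence some unit vector $w$ satisfies $\langle w,h_1-h_2\rangle\ge\delta$ for all $h_i\in\mathcal H_i$. For the converse, a larger constant applied to one-point classes would give distortion below $K$. ∎

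**Remark 2.** The lower bounds concern specially built templates, and a given template may admit a better embedding. We do not determine the worst-case value of $c_2(\mathcal S_{m,M}\star\mu)$ in a fixed dimension. Theorem 6 covers that case only for embeddings of the form (1).

## References

[1] I. Aharoni, B. Maurey, B. S. Mityagin. Uniform embeddings of metric spaces and of Banach spaces into Hilbert spaces. *Israel J. Math.* 52, 1985.

[2] A. Aldroubi, S. Li, G. K. Rohde. Partitioning signal classes using transport transforms for data analysis and machine learning. arXiv:2008.03452.

[3] A. Andoni, R. Krauthgamer, I. Razenshteyn. Sketching and embedding are equivalent for norms. *SIAM J. Comput.* 47, 2018.

[4] A. Andoni, A. Naor, O. Neiman. Snowflake universality of Wasserstein spaces. arXiv:1509.08677.

[5] S. Balakrishnan, T. Manole. Stability bounds for smooth optimal transport maps and their statistical implications. arXiv:2502.12326.

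[6] B. Blum-Smith, H. Derksen, D. G. Mixon, Y. Qaddura, B. Vose. Estimating the Euclidean distortion of an orbit space. arXiv:2506.04425.

[7] Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.* 44, 1991.

[8] C. Gartland, M. Ostrovskii. Lower estimates for $L_1$-distortion of transportation cost spaces. arXiv:2602.14852.

[9] C. Gartland, M. Ostrovskii, Y. Rabani, R. Young. $L_1$-distortion of earth mover distances and transportation cost spaces on high dimensional grids. arXiv:2602.19434.

[10] N. Gigli. On Hölder continuity-in-time of the optimal transport map towards measures along a curve. *Proc. Edinb. Math. Soc.* 54, 2011.

[11] V. Khurana, H. Kannan, A. Cloninger, C. Moosmüller. Supervised learning of sheared distributions using linearized optimal transport. arXiv:2201.10590.

[12] C. Letrouit, Q. Mérigot. Embedding large subsets of Wasserstein spaces into Banach spaces. arXiv:2610.12029.

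[13] T. Manole, S. Balakrishnan, J. Niles-Weed, L. Wasserman. Plugin estimation of smooth optimal transport maps. *Ann. Statist.* 52, 2024.

[14] Q. Mérigot, A. Delalande, F. Chazal. Quantitative stability of optimal transport maps and linearization of the 2-Wasserstein space. arXiv:1910.05954.

[15] C. Moosmüller, A. Cloninger. Linear optimal transport embedding: provable Wasserstein classification for certain rigid transformations and perturbations. arXiv:2008.09165.

[16] A. Naor, G. Schechtman. Planar earthmover is not in $L_1$. *SIAM J. Comput.* 37, 2007.

[17] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[18] G. Samorodnitsky, M. S. Taqqu. *Stable Non-Gaussian Random Processes*. Chapman & Hall, 1994.

[19] A. B. Taylor, J. M. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* 161, 2017.

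[20] W. Wang, D. Slepčev, S. Basu, J. A. Ozolek, G. K. Rohde. A linear optimal transportation framework for quantifying and visualizing variations in sets of images. *Int. J. Comput. Vis.* 101, 2013.

## A Proof of the near-isometry

The following lemma is a form of the interpolation inequality of [19].

**Lemma 10.** *Let $\nabla\varphi\in\mathcal H_{m,M}$ and $x,y\in\mathbb R^n$. Put $z=x-y$ and $p=\nabla\varphi(x)-\nabla\varphi(y)$. Then*
$$\Big|\varphi(x)-\varphi(y)-\tfrac12\langle\nabla\varphi(x)+\nabla\varphi(y),z\rangle\Big|\le\frac{\langle p-mz,\,Mz-p\rangle}{2(M-m)}.$$

*Proof.* The expression inside the absolute value is unchanged if we replace $\varphi$ by $\varphi_0=\varphi-\frac m2|\cdot|^2$. This function is convex with $(M-m)$-Lipschitz gradient, so [17, Theorem 2.1.5] gives
$$\varphi_0(x)-\varphi_0(y)-\langle\nabla\varphi_0(y),z\rangle\ge\frac{|p-mz|^2}{2(M-m)}.$$
Subtracting $\frac12\langle p-mz,z\rangle$ gives one of the two inequalities. Exchanging $x$ and $y$ gives the other. ∎

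*Proof of Theorem 4.* The first inequality follows from the coupling $(g,h)_\sharp\mu$. For the second, note that $g$ and $h$ are homeomorphisms. An optimal coupling is therefore the law of $(g(X),h(Y))$, where $X$ and $Y$ both have law $\mu$. Put
$$z=X-Y,\qquad p=g(X)-g(Y),\qquad q=h(X)-h(Y),$$
$$w=\frac{p+q}2,\qquad d=\frac{p-q}2,\qquad a=\frac{(g-h)(X)+(g-h)(Y)}2.$$
Then $g(X)-h(Y)=a+w$, and the parallelogram law gives $\|g-h\|_\mu^2=\mathbb E(|a|^2+|d|^2)$.

Let $G(\xi)=\langle\xi-mz,Mz-\xi\rangle$. By Lemma 10, $G(p),G(q)\geq0$, so
$$\Delta:=\tfrac12\big(G(p)+G(q)\big)=G(w)-|d|^2\ge0.$$
Apply Lemma 10 to the potentials of $g$ and $h$, subtract, and take expectations. The values of the potentials cancel because $X$ and $Y$ have the same law. This leaves
$$|\mathbb E\langle a,z\rangle|\le\frac{\mathbb E\Delta}{M-m}.\tag{2}$$

Set $k=\frac{M-m}{M+m}$ and $c=\frac{2mM}{M+m}$, so that $1-k^2=K^{-2}$. Expanding both sides verifies the identity
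$$|a+w|^2=(1-k^2)|a|^2+\Big|ka+\frac{w-cz}k\Big|^2+2c\langle a,z\rangle+(k^{-2}-1)\,G(w).$$
Drop the second term, substitute $G(w)=\Delta+|d|^2$, and use (2):
$$\mathbb E|a+w|^2\ge(1-k^2)\,\mathbb E|a|^2+(k^{-2}-1)\,\mathbb E|d|^2+\Big(\frac{4mM}{(M-m)^2}-\frac{4mM}{M^2-m^2}\Big)\mathbb E\Delta.$$
The last term is nonnegative, and $k^{-2}-1\ge1-k^2$. Hence $W_2(g_\sharp\mu,h_\sharp\mu)^2\ge K^{-2}\|g-h\|_\mu^2$. ∎

## B Proof for multiple references

*Proof of Theorem 6.* We may assume $\varepsilon<1$.

**Step 1: the template.** Choose $m<\alpha<\beta<M$ with $K(\alpha,\beta)>K-\varepsilon$, and put
$$A_s=\begin{pmatrix}\alpha&s\\s&\beta\end{pmatrix},\qquad B=\begin{pmatrix}\alpha^{-1/2}&0\\0&\beta^{-1/2}\end{pmatrix},\qquad R=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
Let $\gamma$ be the law of $BZ$, where $Z$ is a standard Gaussian vector in $\mathbb R^2$. Define
$$U=\begin{pmatrix}0&\beta^{-1/2}\\\alpha^{-1/2}&0\end{pmatrix},\qquad U'=A_0BR=\begin{pmatrix}0&-\alpha^{1/2}\\\beta^{1/2}&0\end{pmatrix}.$$
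For $s>0$ we have $\|A_s-A_0\|_\gamma=s\|U\|_F$. Since $Z$ is rotation invariant, every fixed $\theta\in\mathbb R$ gives
$$W_2((A_s)_\sharp\gamma,(A_0)_\sharp\gamma)\le\|A_sB-A_0Be^{s\theta R}\|_F=s\|U-\theta U'\|_F+O(s^2).$$
The cosine of the angle between $U$ and $U'$ is $(\beta-\alpha)/(\beta+\alpha)$. The best $\theta$ therefore gives $\|U-\theta U'\|_F=\|U\|_F/K(\alpha,\beta)$.

Thus for some small $s_1>0$, we have $A_s\in\mathcal S_{m,M}$ for $0\le s\le s_1$, and
$$\|A_{s_1}-A_0\|_\gamma>(K-\varepsilon)\,W_2((A_{s_1})_\sharp\gamma,(A_0)_\sharp\gamma).$$
If $n>2$, regard $\gamma$ as a measure on $\mathbb R^2\times\{0\}$ and extend $A_s$ by $\alpha I$.

Both sides are $W_2$-continuous in $\gamma$, so the inequality also holds for some finitely supported $\mu_0$, with atoms $x_i$. Let $\mu$ be the convolution of $\mu_0$ with a smooth probability density supported in $B(0,\eta)$, and write $\nu_s=(A_s)_\sharp\mu$. For small $\eta$, the atoms are more than $4\eta$ apart and
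$$\|A_{s_1}-A_0\|_{\mu_0}-2M\eta>(K-\varepsilon)\,W_2(\nu_{s_1},\nu_0).\tag{3}$$

**Step 2: clusters cannot be exchanged.** Normalize the weights so that $\sum w_j=1$. On the probability space $\{1,\dots,N\}\times\mathbb R^n$ with measure $\sum_jw_j\,\delta_j\otimes\sigma_j$, define $T_s(j,x)=T_{\sigma_j}^{\nu_s}(x)$. Then $T_s$ has law $\nu_s$, and the distance (1) between $\nu_s$ and $\nu_{s'}$ is $\|T_s-T_{s'}\|_{L^2}$.

For a measure and one of its translates, (1) equals $W_2$. It therefore suffices to find a pair for which the ratio of (1) to $W_2$ is at least $K-\varepsilon$. We may assume that this ratio is at most $K$ for all pairs $\nu_s,\nu_{s'}$. Then $\|T_s-T_{s'}\|_{L^2}=O(|s-s'|)$.

The vectors $X_s=A_s^{-1}T_s$ have law $\mu$ and also satisfy $\|X_s-X_{s'}\|_{L^2}=O(|s-s'|)$. Almost surely, $X_s$ lies within $\eta$ of a unique atom $x_{i(s)}$. If $i(s)\ne i(s')$, then $|X_s-X_{s'}|\ge2\eta$. Chebyshev's inequality gives
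$$\mathbb P\big(i(s)\ne i(s')\big)=O(|s-s'|^2).$$
Dividing $[0,s_1]$ into $q$ equal parts, we get $\mathbb P(i(0)\ne i(s_1))=O(1/q)$ for every $q$. So $i(0)=i(s_1)$ almost surely, and
$$\|T_{s_1}-T_0\|_{L^2}\ge\|A_{s_1}-A_0\|_{\mu_0}-2M\eta.$$
By (3), the pair $\nu_0,\nu_{s_1}$ has the required ratio. ∎

## C Proofs for arbitrary embeddings

We first compute a lower bound for a family of finite metric spaces. We then find almost isometric copies of them, up to scale, among the deformations of one template.

### C.1 A model space

Consider the grid graph on $\{0,\dots,J\}^2$, whose path metric is the $\ell_1$ distance. Let $E$ be the set of horizontal edges $e$ from $e^-=(i,j)$ to $e^+=(i+1,j)$, with $0\le i,j<J$. For $s\in\mathbb R^E$, put $\partial s=\sum_es_e(\delta_{e^+}-\delta_{e^-})$ and
$$\|\partial s\|_*=\max_G\sum_es_e\big(G(e^+)-G(e^-)\big),$$
where $G$ ranges over the $1$-Lipschitz functions on the grid. By Kantorovich–Rubinstein duality, this is the least $\ell_1$ cost of transporting the positive part of $\partial s$ to its negative part.

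For $\tau>0$, define the norm
$$\rho(s)=\tau^2\|s\|_1+\|\partial s\|_*.$$
Let $X_\tau(J,Q)$ be the set $\{0,\dots,Q\}^E$ with the metric $\sqrt{\rho(x-x')}$.

**Lemma 11.** *For every $\tau>0$, we have $\sup_{J,Q}c_2(X_\tau(J,Q))\ge\sqrt{1+\tau^2}/\tau$.*

Step 1 below is a standard averaging argument [1, 3]. Testing the grid at many scales is the strategy of [8, 9, 16], and the pair counting in Step 3 is a finite analogue of Wiener's lemma on the atoms of a measure. The exact constant comes from comparing two random fields of equal size at each scale.

*Proof.* Suppose that $c_2(X_\tau(J,Q))<D$ for all $J,Q$. Fix an even integer $r\ge4$ and an integer $L\geq1$, and let $J=r^L$.

**Step 1: reduction to $L^1$.** Choose Hilbert-valued maps $f_Q$ with
$$D^{-2}\rho(x-x')\le\|f_Q(x)-f_Q(x')\|^2\le\rho(x-x').$$
For $s\in\mathbb Z^E$, average $\|f_Q(x+s)-f_Q(x)\|^2$ over all $x$ with $x,x+s\in\{0,\dots,Q\}^E$. Along a subsequence $Q\to\infty$, these averages converge for every $s$ to an even function $\psi_0$ with $D^{-2}\rho\le\psi_0\le\rho$.

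The function $\psi_0$ is negative definite, meaning that $\sum c_ic_j\psi_0(s_i-s_j)\le0$ whenever $\sum c_i=0$. Indeed,
$$\sum c_ic_j\|f_Q(x+s_i)-f_Q(x+s_j)\|^2=-2\Big\|\sum c_if_Q(x+s_i)\Big\|^2,$$
and the points near the boundary contribute $o(1)$ to the averages.

The positive integers under multiplication form a commutative semigroup, so they carry an invariant mean. Let $\psi(s)$ be the mean of the bounded sequence $q\mapsto\psi_0(qs)/q$. Then $\psi$ is even and negative definite, obeys the same bounds as $\psi_0$, and satisfies $\psi(qs)=q\psi(s)$. It extends to $\mathbb Q^E$ by homogeneity. It extends to $\mathbb R^E$ by continuity, since $\sqrt\psi$ is subadditive and at most $\sqrt\rho$.

By the theorems of Schoenberg and Bochner, $e^{-\psi}$ is a characteristic function. By homogeneity, its law is symmetric $1$-stable. The spectral representation of such laws [18, Theorem 2.4.3] gives a finite measure $\Gamma$ on the unit sphere of $\mathbb R^E$ with
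$$D^{-2}\rho(s)\le\psi(s)=\int|\langle\xi,s\rangle|\,d\Gamma(\xi)\le\rho(s).\tag{4}$$
Summing the upper bound over the coordinate vectors yields
$$\int\|\xi\|_1\,d\Gamma(\xi)\le(1+\tau^2)J^2.\tag{5}$$

**Step 2: two random fields at each scale.** Identify $e$ with $e^-\in\{0,\dots,J-1\}^2$. For $0\le l\le L$, let $\Pi_l$ be the partition of $E$ into squares of side $r^{L-l}$.

Let $l<L$, and let $B\in\Pi_l$ have side $w$. Divide $B$ into $r$ vertical stripes of width $w/r$, and let $a_B$ take the values $+1,-1,+1,\dots$ on them, from left to right. Define $a_B'$ in the same way with horizontal stripes. Both functions vanish outside $B$. With independent standard Gaussians $g_B$, put
$$s_l=\sum_{B\in\Pi_l}g_Ba_B,\qquad s_l'=\sum_{B\in\Pi_l}g_Ba_B'.$$
Both fields have expected $\ell_1$ norm $c_0J^2$, where $c_0=\mathbb E|g_B|$.

The measure $\partial a'_B$ consists of $2w$ unit charges on the left and right sides of $B$. Opposite charges can be paired at distance $w/r$, so $\|\partial a_B'\|_*\le w^2/r$. Hence
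$$\mathbb E\rho(s_l')\le(\tau^2+1/r)\,c_0J^2.\tag{6}$$

For $s_l$, use coordinates $(i,j)\in\{0,\dots,w\}^2$ based at the lower left corner of $B$, and set
$$G_B(i,j)=\min\big\{\operatorname{dist}(i,\tfrac{2w}r\mathbb Z),\ j,\ w-j\big\}.$$
This function vanishes on the boundary of the square, and we extend it by zero. Then $\sum_B\operatorname{sgn}(g_B)G_B$ is $1$-Lipschitz. For $e\in B$, the product $a_B(e)(G_B(e^+)-G_B(e^-))$ is nonnegative, and it equals $1$ in the rows $w/r\le j\le w-w/r$. Hence
$$\mathbb E\rho(s_l)\ge(\tau^2+1-2/r)\,c_0J^2.\tag{7}$$

**Step 3: at some scale, $\psi$ hardly distinguishes the fields.** Let $d_l(\xi)$ and $d_l'(\xi)$ be the standard deviations of $\langle\xi,s_l\rangle$ and $\langle\xi,s_l'\rangle$. Then $\mathbb E\psi(s_l)=c_0\int d_l\,d\Gamma$, and likewise for $s_l'$.

Compare the covariances of the two fields at a pair $(e,e')$. Both are $0$ if $e$ and $e'$ lie in different squares of $\Pi_l$. Both are $1$ if they lie in the same square of $\Pi_{l+1}$. In the remaining case they differ by at most $2$, and for each pair this case occurs for at most one $l$. Therefore
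$$\sum_{l=0}^{L-1}\big(d_l(\xi)-d_l'(\xi)\big)^2\le\sum_{l=0}^{L-1}\big|d_l(\xi)^2-d_l'(\xi)^2\big|\le2\|\xi\|_1^2.$$
By Cauchy–Schwarz, the average of $|d_l(\xi)-d_l'(\xi)|$ over $l$ is at most $\sqrt{2/L}\,\|\xi\|_1$. Integrating and using (5), we find $l$ with
$$\mathbb E\psi(s_l)\le\mathbb E\psi(s_l')+\sqrt{2/L}\,(1+\tau^2)\,c_0J^2.$$
Together with (4), (6) and (7), this gives
$$D^{-2}(\tau^2+1-2/r)\le\tau^2+1/r+\sqrt{2/L}\,(1+\tau^2).$$
Letting $r,L\to\infty$ proves that $D^2\ge(1+\tau^2)/\tau^2$. ∎

### C.2 Realizing the model by deformations

Along a chain of atoms with unit spacing, the quadratic cost of passing on a unit mass is linear in the distance. This device is used in [4], which also reports an earlier planar version. Here we combine it with rows of atoms that a well-conditioned map can move.

Fix $\tau,J,Q$. Let $t,u,v\in\mathbb R^n$ be unit vectors with $u\perp t$ and $v\perp t$, where $u=v$ is allowed. Put $b=t+\tau u$, and identify $(z_1,z_2)$ with $z_1t+z_2v$. Let $I=E\times\{1,\dots,Q\}$. Fix a positive integer $C$ and offsets $o_i\perp t$ for $i\in I$. For a large integer $\ell$, define two kinds of atoms.

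* The *net* consists of the points $z\in\mathbb Z^2\cap[0,\ell J]^2$ with $z_1\in\ell\mathbb Z$ or $z_2\in\ell\mathbb Z$. Each has mass $|I|$.
* The *track* $i=(e,q)$ consists of the points $\ell e^-+o_i+jt$ for integers $C\le j\le\ell-C$. Each has mass $1$.

Assume that every track is at distance at least $C$ from the net and from all other tracks. For $x\in\{0,\dots,Q\}^E$, call the track $(e,q)$ *switched* if $q\le x_e$. Let $\nu_x$ be the measure obtained by translating all switched tracks by $b$.

**Lemma 12.** *If $C$ is large enough in terms of $\tau$, then as $\ell\to\infty$ with all other data fixed,*
$$W_2(\nu_x,\nu_{x'})^2=\ell\,\rho(x-x')+O(1).$$

*Proof.* Put $s=x-x'$. Over the edge $e$, exactly $|s_e|$ tracks are switched in one state and not in the other. They are switched in $x$ if $s_e>0$, and in $x'$ if $s_e<0$.

**Upper bound.** Keep all other tracks in place. On each changed track, match the $\ell-2C$ pairs of atoms that have the same $t$-coordinate, at cost $\tau^2$ per pair. This leaves one switched atom within $O(1)$ of $\ell e^+$ and one unswitched atom within $O(1)$ of $\ell e^-$.

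Each measure thus has $\|s\|_1$ leftover atoms. If we record these by their nearby grid vertices, the difference of the two counting measures is $\partial s$. So they can be matched with total grid distance $\|\partial s\|_*$.

For each matched pair $y,y'$, choose a shortest path $z_0,\dots,z_P$ of unit steps in the net between the corresponding scaled vertices. Send a unit mass along each of the moves
$$y\to z_0,\quad z_0\to z_1,\quad\dots,\quad z_P\to y'.$$
This costs $P+O(1)$. Each net point sends and receives the same mass, which is at most $\|s\|_1\le|I|$, and its remaining mass stays in place. We obtain a coupling of cost $\ell\tau^2\|s\|_1+\ell\|\partial s\|_*+O(1)$.

**Lower bound.** Let $G$ attain the maximum defining $\|\partial s\|_*$. Extend the function $\ell p\mapsto\ell G(p)$ to a function $G_\ell$ on the plane that is $1$-Lipschitz for the $\ell_1$ norm. Extend it further to $\mathbb R^n$ by composing with the orthogonal projection onto the plane.

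Write each atom of either measure as $y=z+\theta\tau u$, where $\theta=1$ for switched atoms and $\theta=0$ otherwise. Define $\Phi(y)=G_\ell(z)$ on the net, and
$$\Phi(y)=G_\ell(z)+\theta\tau^2\operatorname{sgn}(s_e)$$
on the tracks over $e$. We claim that $|\Phi(y)-\Phi(y')|\le|y-y'|^2$ for any two atoms. There are three cases.

1. Both lie in the net. Then $z-z'$ has integer coordinates, so $\|z-z'\|_1\le|z-z'|^2$.
2. Both belong to the same track. Then $z-z'=jt$ for an integer $j$, and $|y-y'|^2=j^2+\tau^2|\theta-\theta'|\ge|j|+\tau^2|\theta-\theta'|$.
3. Otherwise $R:=|z-z'|\ge C-2$. We have $|y-y'|\ge R-\tau$ and $|\Phi(y)-\Phi(y')|\le\sqrt2R+2\tau^2$, which proves the claim if $C$ is large.

It follows that $W_2(\nu_x,\nu_{x'})^2\ge\int\Phi\,d(\nu_x-\nu_{x'})$. The values of $G_\ell$ telescope along each changed track over $e$, so such a track contributes
$$\ell\tau^2+\ell\operatorname{sgn}(s_e)\big(G(e^+)-G(e^-)\big)+O(1).$$
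The sum of these contributions is $\ell\rho(s)+O(1)$. ∎

**Lemma 13.** *Let $m<\alpha<\beta<M$ and $\tau=2\sqrt{\alpha\beta}/(\beta-\alpha)$. Fix $J,Q$ and $\varepsilon>0$. There are a smooth template $\mu$ on $\mathbb R^n$ and maps $h_x$ such that $x\mapsto(h_x)_\sharp\mu$ has distortion at most $1+\varepsilon$ on $X_\tau(J,Q)$, in each of the following cases.*

*(a) $n\ge2$, and the maps $h_x\in\mathcal H_{m,M}$ all agree with one linear map outside a bounded set.*

*(b) $n\ge3+QJ^2$, and $h_x\in\mathcal S_{m,M}$.*

*Proof.* Let $A=\operatorname{diag}(\alpha,\beta,\alpha,\dots,\alpha)$, and take
$$t=\frac{(\sqrt\alpha,\sqrt\beta,0,\dots,0)}{\sqrt{\alpha+\beta}},\qquad u=\frac{(-\sqrt\beta,\sqrt\alpha,0,\dots,0)}{\sqrt{\alpha+\beta}}.$$
For $b=t+\tau u$ we have
$$\langle A^{-1}b,t\rangle=\frac2{\alpha+\beta}-\tau\,\frac{\beta-\alpha}{\sqrt{\alpha\beta}\,(\alpha+\beta)}=0.$$
Hence $A^{-1}b$ is a multiple of $u$.

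Let $\mu_0=(A^{-1})_\sharp\nu_0$, where $\nu_0$ has no switched tracks. In each case we construct maps $h_x$ with $(h_x)_\sharp\mu_0=\nu_x$.

*Case (a).* Take $v=u$ and $o_{(e,q)}=qCu$. The separation assumption holds once $\ell\ge(Q+2)C$.

Fix a smooth function $\zeta$ on $t^\perp$, supported in the open ball of radius $1/2$, with $\zeta(0)=0$ and $\nabla\zeta(0)=A^{-1}b$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[C,\ell-C]$ and supported in $(C/2,\ell-C/2)$. Choose it with $|\chi'|=O(1/C)$ and $|\chi''|=O(1/C^2)$. For $i=(e,q)$, define
$$f_i(\ell e^-+o_i+y_1t+y_\perp)=C\,\chi(y_1)\,\zeta(y_\perp/C),\qquad y_\perp\in t^\perp.$$
These functions have disjoint compact supports, which avoid the net. Their Hessians are $O(1/C)$, uniformly in $\ell$. On track $i$ we have $\nabla f_i=A^{-1}b$.

Let $h_x$ be the gradient of
$$p\mapsto\tfrac12\langle p,Ap\rangle+\sum_{i\text{ switched}}f_i(Ap).$$
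For large $C$, the Hessian lies between $mI$ and $MI$. The map $h_x\circ A^{-1}$ translates the switched tracks by $b$ and fixes all other atoms, as required.

*Case (b).* Let $v$ be the third coordinate vector, and let $\omega_i$, $i\in I$, be distinct coordinate vectors beyond the third. Take $o_i=C\omega_i$, so that the separation assumption holds. Put
$$\omega=\sum_{i\text{ switched}}\omega_i,\qquad h_x=A+\frac\alpha C\big(b\,\omega^\top+\omega\,b^\top\big).$$
This matrix is symmetric. Its eigenvalues lie in $[m,M]$ if $C$ is large, independently of $\ell$.

Every atom $y$ of $\nu_0$ is orthogonal to $u$, so $\langle b,A^{-1}y\rangle=0$. Moreover, $\langle\omega,A^{-1}y\rangle$ equals $C/\alpha$ on the switched tracks and $0$ on all other atoms. Hence $(h_x)_\sharp\mu_0=\nu_x$.

*Conclusion.* In both cases, Lemma 12 shows that the distortion of $x\mapsto\nu_x$ tends to $1$ as $\ell\to\infty$. Fix a large $\ell$ and normalize $\mu_0$ to mass one. Let $\mu$ be its convolution with a smooth probability density supported in $B(0,\eta)$. This changes each of the finitely many distances by at most $2M\eta$, so a small $\eta$ suffices. ∎

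### C.3 Proofs of the theorems

*Proof of Theorem 8.* For $\tau$ as in Lemma 13,
$$\frac{\sqrt{1+\tau^2}}\tau=\frac{\alpha+\beta}{2\sqrt{\alpha\beta}}=K(\alpha,\beta).$$
Choose $\alpha,\beta$ close to $m,M$. Then choose $J,Q$ by Lemma 11, and apply Lemma 13(b). ∎

*Proof of Theorem 7.* Theorem 4 gives the upper bound for every smooth template. For the lower bound, enumerate the triples $(m_j,M_j,\varepsilon_j)$, $j\geq1$, of positive rationals with $m_j<M_j$. Write $K_j=K(m_j,M_j)$.

Lemmas 11 and 13(a) give smooth measures $\mu_j$ and finite families $\mathcal H_j\subset\mathcal H_{m_j,M_j}$ with
$$c_2(\mathcal H_j\star\mu_j)\ge K_j-\varepsilon_j.$$
All maps in $\mathcal H_j$ agree with a linear map $A_j$ outside a ball $B_j$ that contains the support of $\mu_j$.

These properties are preserved if we push $\mu_j$ forward by $p\mapsto c+rp$, with $r>0$, and replace each $h$ by $p\mapsto A_jc+r\,h((p-c)/r)$. We may therefore assume that $B_j$ has center $(2^{-j},0,\dots,0)$ and radius at most $2^{-j-4}m_j/M_j$. Then $B_j$ is at distance at least $2^{-j-2}$ from all the other balls.

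Put $\mu=\sum_jp_j\mu_j$, where the weights $p_j>0$ sum to one and decrease so fast that $\mu$ is smooth.

Fix $j$. Each $h\in\mathcal H_j$ is a bijection that agrees with $A_j$ outside $B_j$, so it maps $B_j$ onto $U=A_jB_j$. Thus
$$h_\sharp\mu=p_j\,h_\sharp\mu_j+\nu,$$
where the measure $\nu$ does not depend on $h$. The set $U$ has diameter at most $2^{-j-3}m_j$, and its distance from the support of $\nu$ is at least $2^{-j-2}m_j$.

In any coupling of $h_\sharp\mu$ and $h'_\sharp\mu$, with $h,h'\in\mathcal H_j$, the mass leaving $U$ equals the mass entering it. Coupling these two parts directly inside $U$, and keeping $\nu$ in place, does not increase the cost. Therefore
$$W_2(h_\sharp\mu,h'_\sharp\mu)^2=p_j\,W_2(h_\sharp\mu_j,h'_\sharp\mu_j)^2.$$
It follows that $c_2(\mathcal H_{m,M}\star\mu)\ge K_j-\varepsilon_j$ whenever $m\le m_j<M_j\le M$. The supremum over these $j$ is $K(m,M)$. ∎
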